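\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Differential Privacy over All Binary Perfect Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A count that is encoded, sent over a binary symmetric channel (BSC), and decoded is made differentially private by the channel noise. The level of privacy depends on which codeword represents which count. Rassouli and Varasteh found the best arrangement for Hamming codes by a construction that relies on linearity. We show that linearity is not needed. For every binary perfect code with at least two codewords, under maximum likelihood decoding, we determine the minimum privacy loss of the decoded count and characterize the arrangements attaining it. No scheme with the same length, the same number of messages, and no larger average error probability does better, even if its encoder and decoder are independently randomized. The main step is a proof that the minimum-distance graph of every binary single-error-correcting perfect code of length at least seven has a Hamiltonian cycle.
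\end{abstract}

\begin{IEEEkeywords}
Differential privacy, perfect codes, nonlinear codes, Hamiltonian cycles, binary symmetric channel, counting queries.
\end{IEEEkeywords}

\section{Introduction}

Differential privacy (DP) limits how much the distribution of a released statistic can depend on one person's data \cite{DR}. It is usually obtained by adding noise, which costs accuracy. When the statistic must cross a noisy channel anyway, the channel can supply that noise, an idea known as \emph{privacy for free} \cite{LS}.

Several works study the combination of privacy and channel noise for integer-valued statistics. Robust Gray codes \cite{LP,GW} place consecutive integers at Hamming distance one and aim at approximate recovery. In \cite{RV2}, a randomized mechanism is optimized in front of a fixed channel. The work closest to this letter is that of Rassouli and Varasteh \cite{RV}, who keep the code and the decoder fixed and only relabel the codewords, so that the error probability does not change. For Hamming codes over a BSC, they computed the minimum privacy loss and showed that it is attained exactly when consecutive counts receive codewords at distance three.

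Hamming codes are a very small part of the codes with their length, rate, and error probability. The number of single-error-correcting perfect codes is doubly exponential in the length \cite{Vas}, and there are already 5983 inequivalent ones of length 15 \cite{OP}. The converse argument of \cite{RV} adapts to these codes. The difficulty is achievability, which requires a Hamiltonian path in the minimum-distance graph. In \cite{RV}, this path comes from a generator matrix, which a nonlinear code does not have. Romanov constructed Hamiltonian cycles for Hamming codes and for particular families of nonlinear perfect codes \cite{Rom09,Rom12,Rom17}. To our knowledge, it was not known whether every binary perfect code admits such a path.

This letter makes three contributions. First, we prove that the minimum-distance graph of \emph{every} binary single-error-correcting perfect code of length at least seven is Hamiltonian. Second, we extend the theorem of \cite{RV} to all binary perfect codes with at least two codewords, linear or not and of any radius. Third, we show that the resulting privacy loss cannot be lowered by changing the codebook or the decoder, or by randomizing the encoder and decoder independently, unless the average error probability increases.

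\section{Preliminaries}

\subsection{Differential Privacy}
A mechanism is $\epsilon$-differentially private if changing one individual's data changes the probability of any set of outputs by a factor of at most $e^\epsilon$. Such a change moves a count by at most one. Let the count range over $[0:K-1]$, and let $p_{j,i}$ be the probability that $j$ is decoded when $i$ is sent. As in \cite{RV}, the released value is the decoded count, so the \emph{privacy loss} is
\begin{equation}\label{loss}
\epsilon=\ln\max_{j}\ \max_{|i-i'|=1}\frac{p_{j,i}}{p_{j,i'}}.
\end{equation}

\subsection{Perfect Codes}
A code $\cC\subseteq\mathbb{F}_2^n$ is \emph{$t$-perfect} if the Hamming balls of radius $t$ around its codewords partition $\mathbb{F}_2^n$. We always assume $K\triangleq|\cC|\geq2$, so the minimum distance is $2t+1\leq n$. Over a BSC$(p)$ with $p\in(0,\frac12)$, these balls are the maximum likelihood (ML) decoding regions. By the classification of perfect codes \cite[Chs.~6 and 20]{MS}, either $t=1$ and $n=2^q-1$ with $q\geq3$, or $\cC$ is a translate of a linear code, namely the whole space, a repetition code, or the Golay code.

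An \emph{arrangement} is an ordering $\bc_0,\ldots,\bc_{K-1}$ of $\cC$, where $\bc_i$ represents the count $i$. The \emph{minimum-distance graph} $G$ has vertex set $\cC$ and joins two codewords if their Hamming distance $d_H$ is $2t+1$. We write $\be_i$ for the $i$th unit vector, and $\partial_\Gamma(A)$ for the number of edges of a graph $\Gamma$ with exactly one end in $A$. We use repeatedly that a regular bipartite graph of positive degree has sides of equal size and a perfect matching.

\subsection{Local Structure of 1-Perfect Codes}\label{local}
Let $t=1$. For $\bc\in\cC$ and $i\neq j$, the word $\bc+\be_i+\be_j$ is decoded to a neighbor of $\bc$ in $G$. This is the only neighbor differing from $\bc$ in both $i$ and $j$, since two of them would be at distance two. Thus the triples of positions in which $\bc$ differs from its neighbors cover each pair of positions exactly once. In particular, $G$ is regular of degree $n(n-1)/6$. It is bipartite, its sides being the codewords of even and of odd weight.

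Now let $n\geq15$ and $s\triangleq(n-3)/2$, so that $s=6$ or $s\geq14$. Call the first two bits of a word its \emph{head} and the other $2s+1$ bits its \emph{tail}. Let $\cC_h$ be the set of codewords with head $h$, and let $E_h$ and $O_h$ be its even and odd members. Each position lies in $s+1$ of the triples above. Hence every codeword $\bc$ has
\begin{itemize}
\item one neighbor $\mu(\bc)$ differing from it in both head bits;
\item for each head bit, $s$ neighbors differing from it in that head bit and not in the other;
\item $\Delta\triangleq s(2s-1)/3$ neighbors with the same head.
\end{itemize}
It follows that the eight sets $E_h,O_h$ all have size
\begin{equation*}
\nu\triangleq\frac{2^n}{8(n+1)}=\frac{4^s}{2s+4}.
\end{equation*}
The edges $\{\bc,\mu(\bc)\}$ form a perfect matching $M$ of $G$. We denote by $G_{00}$ the $\Delta$-regular subgraph induced on $\cC_{00}$.

Define a second graph $H$ on the even codewords by joining two of them if they differ in both head bits and in exactly two tail bits. It is a variant of the graph that defines the $i$-components of a perfect code \cite{Sol}.

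Let $\bu$ be an even codeword, and write $\mu(\bu)=\bu+\be_1+\be_2+\be_a$. No $H$-neighbor of $\bu$ differs from it in position $a$, as it would be at distance one from $\mu(\bu)$. For a tail position $i\neq a$, the word $\bu+\be_1+\be_2+\be_i$ is at distance two from $\mu(\bu)$, so it is not a codeword. Decoding it flips one position $j$, and $j\notin\{1,2,i\}$ because no codeword is at distance two from $\bu$. Therefore, exactly one $H$-neighbor of $\bu$ differs from it in position $i$.

Consequently, $H$ is $s$-regular. It is the disjoint union of a bipartite graph $H_0$ with sides $E_{00},E_{11}$ and a bipartite graph $H_1$ with sides $E_{01},E_{10}$. An $H$-neighbor $\bu+\be_1+\be_2+\be_i+\be_j$ differs from $\mu(\bu)$ exactly in $a,i,j$, which gives
\begin{equation}\label{square}
\{\bu,\bv\}\in H\ \Longrightarrow\ \{\bu,\mu(\bv)\},\ \{\bv,\mu(\bu)\}\in G.
\end{equation}

\begin{remark}
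By \eqref{square}, each edge of $H$ marks a 4-cycle of $G$ containing two edges of $M$. Joining disjoint cycles along 4-cycles is a standard technique for Gray codes \cite{Mutze}. Here the task is to find enough disjoint 4-cycles to join everything, without any global description of the code.
\end{remark}

\section{Main results}
Throughout, a binary $t$-perfect code $\cC$ is used over a BSC$(p)$, $p\in(0,\frac12)$, with ML decoding, and $\rho\triangleq(1-p)/p$. The first two lemmas reduce the privacy loss to a distance. They extend the calculation in \cite{RV} to any radius and to nonlinear codes.

\begin{lemma}\label{lem1}
If $\bc,\bc'\in\cC$ are at distance $d$, the probability of decoding $\bc'$ when $\bc$ is sent is
\begin{equation}\label{fd}
f(d)\triangleq p^d(1-p)^{n-d}\sum_{i+j\leq t}\binom di\binom{n-d}{j}\rho^{i-j}.
\end{equation}
The ratio $f(d-1)/f(d)$ exceeds one and is nondecreasing in $d\in[1:n]$.
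\end{lemma}
\begin{proof}
See Appendix \ref{AppA}.
\end{proof}

\begin{lemma}\label{lem2}
If $\bc,\bc'\in\cC$ are at distance $w$, then
\begin{equation*}
\max_{\bx\in\cC}\frac{f(d_H(\bx,\bc'))}{f(d_H(\bx,\bc))}=\frac{f(n-w)}{f(n)}.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{AppB}.
\end{proof}

The next four lemmas replace the generator matrix. They assume $t=1$ and $n\geq15$, and use the notation of Section~\ref{local} together with
\begin{equation*}
L\triangleq2^{s-1}-2s+1.
\end{equation*}
Given a partition of a vertex set, \emph{merging along} a set of edges means repeatedly uniting two classes that are joined by one of these edges.

\begin{lemma}\label{lem3}
Any six vertices of $H$ span at most seven edges. Moreover, $\partial_H(A)\geq4s$ whenever $8\leq|A|\leq2L-2$.
\end{lemma}
\begin{proof}
See Appendix \ref{AppC}.
\end{proof}

\begin{lemma}\label{lem4}
The vertices of $H_1$ can be partitioned into paths of $H_1$, each having an even number of vertices that is at least eight.
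\end{lemma}
\begin{proof}
See Appendix \ref{AppD}.
\end{proof}

\begin{lemma}\label{lem5}
Let the vertices of $H_0$ be partitioned into blocks of size at least eight. Then $H_0$ has a matching such that, after merging along it, every class has more than $2L-2$ vertices.
\end{lemma}
\begin{proof}
See Appendix \ref{AppE}.
\end{proof}

\begin{lemma}\label{lem6}
Let $\cC_{00}$ be partitioned into classes, each containing at least $L$ even codewords. Then $G_{00}$ has a perfect matching such that merging along it leaves a single class.
\end{lemma}
\begin{proof}
See Appendix \ref{AppF}.
\end{proof}

These lemmas lead to the main theorem.

\begin{theorem}\label{main}
Let $\cC$ be any binary $t$-perfect code of length $n$ with $K\geq2$ codewords, used over a BSC$(p)$, $p\in(0,\frac12)$, with ML decoding. The minimum of the privacy loss \eqref{loss} over all arrangements of $\cC$ is
\begin{align}
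\epsilon^*&=(2t+1)\ln\rho\nonumber\\
&\quad-\ln\frac{\sum_{i\leq t}\binom ni\rho^i}{\sum_{i+j\leq t}\binom{n-2t-1}{i}\binom{2t+1}{j}\rho^{i-j}}.\label{opt}
\end{align}
The optimal arrangements are exactly those with $d_H(\bc_i,\bc_{i+1})=2t+1$ for all $i\in[0:K-2]$. If $t=1$ and $n\geq7$, one of them also has $d_H(\bc_{K-1},\bc_0)=3$; that is, $G$ has a Hamiltonian cycle.
\end{theorem}

\begin{proof}
We proceed in three steps:
\begin{enumerate}
\item Every arrangement has loss at least $\epsilon^*$, with equality exactly for the Hamiltonian paths of $G$.
\item Such a path exists if $\cC$ is a translate of a linear code.
\item A Hamiltonian cycle exists if $t=1$ and $n\geq7$.
\end{enumerate}
By the classification of perfect codes, Steps 2 and 3 cover all cases.

\emph{Step 1.} Let $w$ be the largest distance between consecutive codewords of an arrangement. By Lemma~\ref{lem2} and the monotonicity of $f$, its privacy loss is
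\begin{equation}\label{exact}
\epsilon=\ln\frac{f(n-w)}{f(n)}.
\end{equation}
This is strictly increasing in $w$ by Lemma~\ref{lem1}. We have $w\geq2t+1$, and substituting $w=2t+1$ and \eqref{fd} into \eqref{exact} gives \eqref{opt}.

\emph{Step 2.} We follow the construction of \cite{RV}. Translation preserves distances, so let $\cC$ be linear. Choose $t+1$ of the ones of a nonzero codeword $\bc$. The word with exactly these ones is decoded to a nonzero codeword, which must have weight $2t+1$ and contain all of them. Adding this codeword to $\bc$ lowers the weight. By induction, the codewords of weight $2t+1$ span $\cC$. Take a basis among them and list the coefficient vectors in Gray code order. Consecutive codewords then differ by one basis vector.

\emph{Step 3.} For $n=7$, the graph $G$ is bipartite and 7-regular on 16 vertices. It is therefore $K_{8,8}$ minus a perfect matching, which is Hamiltonian.

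Let $n\geq15$. We first construct a perfect matching $P$ of $G$, disjoint from $M$, and a matching $N$ of $H$, such that $M\cup P\cup N$ is a connected graph on $\cC$.

Take the paths of Lemma~\ref{lem4}. Their first, third, fifth, \ldots\ edges form a perfect matching of $H_1$. For each such edge $\{\bu,\bv\}$, with $\bu\in E_{10}$ and $\bv\in E_{01}$, put $\{\bu,\mu(\bv)\}$ into $P$. By \eqref{square}, these are edges of $G$, and they match $E_{10}$ perfectly with $O_{10}$. The remaining edges of the paths form a matching $N_1$ of $H_1$. Next, add to $P$ any perfect matching of the $s$-regular bipartite graph formed by the edges of $G$ between $\cC_{01}$ and $\cC_{11}$.

At this point, $M\cup P$ consists of $\nu$ disjoint paths covering $\cC$, which we call \emph{threads}. Each thread begins and ends with an edge of $M$ and visits the eight sets in the order
\begin{equation*}
O_{00},\ E_{11},\ O_{01},\ E_{10},\ O_{10},\ E_{01},\ O_{11},\ E_{00}.
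\end{equation*}
Each pair $\bu,\bv$ used above lies on one thread, and different pairs lie on different threads. Hence every component of $M\cup P\cup N_1$ contains at least four threads.

A thread has exactly two vertices in $H_0$, so these components partition $H_0$ into blocks of size at least eight. Let $N_0$ be the matching given by Lemma~\ref{lem5}, and put $N\triangleq N_0\cup N_1$. This is a matching because $H_0$ and $H_1$ share no vertex. Every component of $M\cup P\cup N$ now contains at least $L$ threads, and thus at least $L$ members of $E_{00}$.

Apply Lemma~\ref{lem6} to the partition that these components induce on $\cC_{00}$, and add the resulting matching to $P$. Then $P$ is a perfect matching of $G$, and $M\cup P\cup N$ is connected. No edge of $P$ changes both head bits, so $P$ is disjoint from $M$.

The graph $M\cup P$ is a union of disjoint cycles covering $\cC$, which we now join. While more than one cycle remains, connectivity gives an edge $\{\bu,\bv\}\in N$ with ends on different cycles. Perform the replacement
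\begin{equation}\label{switch}
\{\bu,\mu(\bu)\},\{\bv,\mu(\bv)\}\ \longrightarrow\ \{\bu,\mu(\bv)\},\{\bv,\mu(\bu)\}.
\end{equation}
The new edges belong to $G$ by \eqref{square}, and the two cycles become one. In particular, no edge of $N$ is selected twice. Since $N$ is a matching and each edge of $M$ has only one even end, the two edges removed in \eqref{switch} were not removed earlier. The process therefore ends with a Hamiltonian cycle of $G$. Algorithm~\ref{alg} summarizes the construction.
\end{proof}

\begin{algorithm}
\caption{Arranging a 1-perfect code of length $n\geq15$}\label{alg}
\begin{algorithmic}[1]
\State Use Lemma~\ref{lem4} to define $N_1$ and the part of $P$ on $\cC_{10}$.
\State Extend $P$ by matching $\cC_{01}$ with $\cC_{11}$.
\State Choose $N_0$ by Lemma~\ref{lem5}.
\State Complete $P$ on $\cC_{00}$ by Lemma~\ref{lem6}.
\State Join the cycles of $M\cup P$ by \eqref{switch}, and number the codewords along the resulting cycle.
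\end{algorithmic}
\end{algorithm}

The value $\epsilon^*$ remains optimal when the whole scheme may be redesigned.

\begin{corollary}\label{cor}
Let $n,t,K,p$ be as in Theorem~\ref{main}. Consider all schemes that send one of $K$ counts with $n$ uses of the BSC$(p)$, where the encoder and the decoder may be randomized independently of each other. Among those whose error probability, averaged uniformly over the counts, is at most $1-f(0)$, the minimum privacy loss is $\epsilon^*$. Each such scheme attains $\epsilon^*$ after a relabeling of its messages.
\end{corollary}
\begin{proof}
First take a deterministic scheme, with codewords $\bc_i$ and decoding regions $D_i$. Let $B_i$ be the ball of radius $t$ around $\bc_i$. Choose $\tau$ strictly between $p^{t+1}(1-p)^{n-t-1}$ and $p^t(1-p)^{n-t}$. The channel probability $\Pr\{\bx|\bc_i\}$ exceeds $\tau$ on $B_i$ and is below $\tau$ elsewhere, so
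\begin{equation*}
\sum_{\bx\in D_i}\big(\Pr\{\bx|\bc_i\}-\tau\big)\leq f(0)-\tau|B_i|,
\end{equation*}
with equality only if $D_i=B_i$. Sum over $i$ and use $\sum_i|D_i|=2^n=\sum_i|B_i|$. The average success probability is at most $f(0)$, with equality only for a $t$-perfect code with ML decoding.

A randomized scheme draws a deterministic encoder and a deterministic decoder independently. It has success probability $f(0)$ only if every pair that can be drawn satisfies $D_i=B_i$ for all $i$. A ball of radius $t<n/2$ determines its center, so only one encoder and one decoder can be drawn. Theorem~\ref{main} now applies.
\end{proof}

For $t=1$, formula \eqref{opt} becomes
\begin{equation*}
\epsilon^*=3\ln\rho-\ln\frac{1+n\rho}{1+(n-3)\rho+3/\rho},
\end{equation*}
which is the value found for Hamming codes in \cite{RV}. Thus every 1-perfect code can be arranged to have loss below $3\ln\rho$. By contrast, an arrangement that makes two complementary codewords consecutive has loss $\ln(f(0)/f(n))$, which grows linearly in $n$ for fixed $p$.

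\section{Conclusion}
We determined the minimum privacy loss of a decoded count sent over a BSC with any binary perfect code having at least two codewords. It depends only on the length, the radius, and the crossover probability. The reason is that the minimum-distance graph always has a Hamiltonian path, whether or not the code is linear. For nonlinear codes, the optimal arrangement is a fixed table. We do not claim that it can be evaluated in time polynomial in the block length, and nonbinary codes are not covered.

\appendices

\section{Proof of Lemma \ref{lem1}}\label{AppA}
Suppose that $i$ of the $d$ positions where $\bc$ and $\bc'$ differ are not flipped, and that $j$ of the other positions are flipped. The decoder returns $\bc'$ exactly when $i+j\leq t$, which gives \eqref{fd}.

Write $\bar p=1-p$. For every $d\in[0:n]$, $f(d)$ is the probability that a sum of $d$ Bernoulli$(\bar p)$ and $n-d$ Bernoulli$(p)$ independent variables is at most $t$. The sums for $d-1$ and $d$ share $n-1$ terms. If $S'$ is the total of these terms, then
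\begin{equation*}
f(d-1)-f(d)=(1-2p)\Pr\{S'=t\}>0.
\end{equation*}

For $d\in[1:n-1]$, let $S$ be the total of the $n-2$ terms shared by the sums for $d-1$, $d$, and $d+1$. With $g_j\triangleq\Pr\{S\leq t-j\}$, conditioning on the other two terms gives
\begin{equation*}
\begin{bmatrix}f(d-1)&f(d)\\f(d)&f(d+1)\end{bmatrix}
=\begin{bmatrix}\bar p&p\\p&\bar p\end{bmatrix}
\begin{bmatrix}g_0&g_1\\g_1&g_2\end{bmatrix}
\begin{bmatrix}\bar p&p\\p&\bar p\end{bmatrix}.
\end{equation*}
The generating polynomial of $a_j\triangleq\Pr\{S=j\}$ has only real roots, so $(a_j)$ is log-concave by Newton's inequalities. Hence
\begin{equation*}
g_1^2-g_0g_2=\sum_{j\leq t-1}(a_ja_{t-1}-a_{j-1}a_t)\geq0.
\end{equation*}
Taking determinants yields $f(d-1)f(d+1)\leq f(d)^2$, as required.

\section{Proof of Lemma \ref{lem2}}\label{AppB}
Let $d=d_H(\bx,\bc)$. By the triangle inequality and Lemma~\ref{lem1}, the ratio is at most $f(\max\{d-w,0\})/f(d)$. This is a product of at most $w$ consecutive factors $f(j-1)/f(j)$. These factors exceed one and are nondecreasing, so the product is at most $f(n-w)/f(n)$. Equality holds for $\bx=\bc+\mathbf{1}$.

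It remains to recall the classical fact that $\bc+\mathbf{1}\in\cC$. The whole space, the repetition codes, and the Golay code contain $\mathbf{1}$, which settles the case of their translates. For $t=1$, the function $g=1_{\cC}-\frac1{n+1}$ satisfies $g(\bx)+\sum_ig(\bx+\be_i)=0$. Its Fourier transform is therefore supported on vectors of weight $(n+1)/2$. This weight is even, so $g(\bx+\mathbf{1})=g(\bx)$.

\section{Proof of Lemma \ref{lem3}}\label{AppC}
We use the usual inductive proof of the edge-isoperimetric inequality of the cube \cite{Harper}. Let $\Gamma$ be a graph on distinct binary words of equal length in which, for each position, every vertex has at most one neighbor differing from it there. We claim that any nonempty set $A$ spans at most $\frac12|A|\log_2|A|$ edges.

This is clear for $|A|=1$. Otherwise, split $A$ by a position on which it is not constant, into parts of sizes $a\leq b$. At most $a$ edges join the parts. Since $\log_2(1+x)\geq x$ on $[0,1]$,
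\begin{equation*}
a\log_2(1+b/a)+b\log_2(1+a/b)\geq2a,
\end{equation*}
and the claim follows by induction. If $\Gamma$ is $r$-regular, we obtain
\begin{equation}\label{iso}
\partial_\Gamma(A)\geq|A|\log_2(2^r/|A|).
\end{equation}

Distinct codewords have distinct tails, so by Section~\ref{local} the claim applies to $H$ with its vertices labeled by their tails. Six vertices thus span at most $3\log_26<8$ edges.

The function $x\log_2(2^s/x)$ is concave. At $x=8$ it equals $8(s-3)\geq4s$. At $x=2L-2=2^s-4s$ it equals $x\log_2(1+4s/x)$, which is at least $4s$ because $x\geq4s$ for $s\geq6$. The second assertion now follows from \eqref{iso}.

\section{Proof of Lemma \ref{lem4}}\label{AppD}
We use the following theorem of Hartvigsen and Kir\'aly \cite{Hart,Kir}. A simple bipartite graph has a spanning 2-regular subgraph without 4-cycles if and only if, for every vertex set $Z$, deleting $Z$ leaves at most $|Z|$ components that are a single vertex, a single edge, or a 4-cycle.

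In $H_1$, such a component sends $s$, $2s-2$, or $4s-8$ edges to $Z$. Each of these numbers is at least $s$, and $Z$ receives at most $s|Z|$ edges, so the condition holds. Let $\Phi$ be the resulting subgraph. Each of its cycles is either a hexagon or \emph{long}, meaning of even length at least eight. We attach the hexagons to other cycles.

Let $X,Y$ be the sides of $H_1$, and let $R:Y\to X$ be a perfect matching of the $(s-2)$-regular graph $H_1-\Phi$. By Lemma~\ref{lem3}, a hexagon has at most one chord. Hence we can choose in each hexagon of $\Phi$ two \emph{candidates} $y\in Y$ for which $R(y)$ lies outside that hexagon.

For a candidate $y$, if $R(y)$ lies on a hexagon of $\Phi$ and the opposite vertex of that hexagon is a candidate, call this vertex $\sigma(y)$. The partial map $\sigma$ is injective and has no fixed point. Any $j$ of its cycles contain at least $2j$ candidates, so they meet at least $j$ hexagons. By Hall's theorem, we can discard one candidate from each cycle of $\sigma$, with at most one discarded per hexagon. In every hexagon $B$, choose a remaining candidate $y_B$.

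Form a digraph on the cycles of $\Phi$, with an arc from each hexagon $B$ to the cycle containing $R(y_B)$. Each component is either a tree directed toward a long cycle or contains exactly one directed cycle. In the latter case, the vertices $y_B$ along this directed cycle do not form a cycle of $\sigma$. So it has an arc $B\to B'$ for which $R(y_B)$ is not opposite to $y_{B'}$. These two vertices lie on different sides of $H_1$, so they are adjacent on $B'$. Delete this arc, leaving a tree rooted at $B$.

In each tree, repeatedly remove the parent of a deepest leaf together with all its remaining children. This splits the tree into stars, each with at least one leaf, except that the root may be left over. Every leaf is a hexagon $B$. Assign to it a path around $B$ that covers its six vertices and ends at $y_B$.

A leftover long cycle gives one of the required paths by itself. Consider a leftover hexagon $B$, with deleted arc $B\to B'$. If $B'$ is the center of a star, add $B$ to that star as a leaf. If $B'$ is a leaf, replace its assigned path by the following path on 12 vertices: go around $B$ to $y_B$, move to $R(y_B)$, and go the long way around $B'$ to $y_{B'}$.

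Finally, consider a star. The vertices $R(y_B)$, for its leaves $B$, are distinct vertices of the center cycle, and all lie in $X$. Orient the center cycle and cut it just before each of them. Each resulting segment has a positive even number of vertices. Prepend the path assigned to $B$ to the segment starting at $R(y_B)$. The resulting paths have even order at least $6+2$, which completes the partition.

\section{Proof of Lemma \ref{lem5}}\label{AppE}
We use two results of Aharoni and Berger \cite{AB}. For a simplicial complex $\mathcal{K}$, let $\eta(\mathcal{K})$ be its topological connectivity plus two, and let $\mathcal{K}[S]$ be its restriction to $S$.
\begin{itemize}
\item Suppose that $\mathcal{K}$ and a matroid with rank function $r$ have the same ground set $V$, and that $\eta(\mathcal{K}[S])\geq r(V)-r(V\setminus S)$ for all $S\subseteq V$. Then some basis of the matroid belongs to $\mathcal{K}$.
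\item If $\mathcal{K}$ is the complex of matchings of a bipartite graph with a matching of size $j$, then $\eta(\mathcal{K})\geq j/2$ (see also \cite[Prop.~3.6]{ABGK}).
\end{itemize}
By K\H{o}nig's theorem, any set $S$ of edges of $H_0$ contains a matching of size at least $|S|/s$. Hence a matroid on a set $V$ of edges of $H_0$ has a basis that is a matching, provided that
\begin{equation}\label{AB}
|S|\geq2s\big(r(V)-r(V\setminus S)\big),\qquad\forall S\subseteq V.
\end{equation}

Among all partitions $\mathcal{Q}$ of the vertices of $H_0$ into unions of blocks, choose one minimizing $e(\mathcal{Q})-2s|\mathcal{Q}|$, where $e(\mathcal{Q})$ counts the edges between different parts. Minimality has two consequences:
\begin{enumerate}
\item[(a)] splitting a part into $j$ unions of blocks cuts at least $2s(j-1)$ edges inside it;
\item[(b)] among any $j$ parts, at most $2s(j-1)$ edges join two different ones.
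\end{enumerate}
Call a part \emph{small} if it has at most $2L-2$ vertices, and \emph{large} otherwise. By Lemma~\ref{lem3} and (b), a union $A$ of $j\geq1$ small parts satisfies
\begin{equation}\label{small}
\partial_{H_0}(A)\geq4sj-4s(j-1)=4s.
\end{equation}
In particular, $A$ is not the whole vertex set, so a large part exists.

For each part $Q$, let $\Gamma_Q$ be the multigraph obtained from the subgraph induced on $Q$ by contracting each block to a vertex. Let $\Gamma_*$ be obtained from the edges between different parts by contracting each small part to a vertex and all large parts to a single root. Discard loops. These multigraphs have disjoint edge sets.

In each of them, a partition of the vertices into $j$ classes cuts at least $2s(j-1)$ edges. For $\Gamma_Q$, this is (a). For $\Gamma_*$, apply \eqref{small} to the $j-1$ classes not containing the root, and note that each edge is counted at most twice. Thus each multigraph is connected, and deleting a set $S$ of its edges creates at most $|S|/(2s)$ additional components.

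The cycle matroid of their disjoint union therefore satisfies \eqref{AB}. So some matching of $H_0$ consists of a spanning tree of each multigraph. Merging along it unites all blocks within each part and connects every small part to a large one.

\section{Proof of Lemma \ref{lem6}}\label{AppF}
We first bound the cuts of $G_{00}$ from below. We then show that a failure of the lemma would produce a smaller cut.

\subsection{A Lower Bound on Cuts}
Let $m=2s+1$, and let $a\geq1$ satisfy $(2s+2)a\leq2^{m-2}$. We claim that if both $A\subseteq\cC_{00}$ and $\cC_{00}\setminus A$ have at least $a$ elements, then
\begin{equation}\label{cut}
\partial_{G_{00}}(A)\geq\frac{(2s+2)a}{13}\log_2\frac{2^m}{(2s+2)a}.
\end{equation}

Call a vertex $\bx$ of the cube $\mathbb{F}_2^m$ \emph{ordinary} if the word with head $00$ and tail $\bx$ is decoded into $\cC_{00}$. Otherwise, call it a \emph{hole}. The holes are exactly the tails of the codewords in $\cC_{01}\cup\cC_{10}$. Two holes at distance two come from different heads, so every vertex is adjacent to at most two holes. Two holes are adjacent exactly when their codewords are paired by $\mu$. Hence each hole has one neighboring hole and $2s$ ordinary neighbors.

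Color an ordinary vertex red if it is decoded into $A$, and blue otherwise. Each color occurs at least $(2s+2)a$ times. Two decoding balls are joined by six cube edges if their centers are at distance three, and by none otherwise. So there are $b\triangleq6\,\partial_{G_{00}}(A)$ bichromatic edges between ordinary vertices. Give each hole the majority color of its ordinary neighbors, breaking ties arbitrarily. Let $b'$ and $b''$ count the bichromatic edges with exactly one and with two holes as ends, respectively.

Suppose a hole $\bz$ has $r\leq s$ ordinary neighbors $\bz+\be_i$ of the other color. It has at least $s$ ordinary neighbors $\bz+\be_j$ of its own color. For each such $i$, at most one such $j$ makes $\bz+\be_i+\be_j$ a hole. Thus at least $r(s-1)$ ordinary vertices at distance two from $\bz$ are adjacent to ordinary neighbors of $\bz$ of both colors. Each gives a different edge counted by $b$. An edge arises in this way only for holes adjacent to one of its ends, hence for at most four holes. Therefore,
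\begin{equation*}
b'\leq\frac{4b}{s-1}\leq\frac45b.
\end{equation*}

Adjacent holes $\bz,\bz'$ are joined by $2s$ edge-disjoint paths $\bz,\bz+\be_i,\bz'+\be_i,\bz'$ with ordinary inner vertices. If the two holes have different colors, each of these paths contains a bichromatic edge. An edge counted by $b'$ serves at most one pair of holes, and an edge counted by $b$ serves at most two. Therefore,
\begin{equation*}
b''\leq\frac{b'+2b}{2s}\leq\frac7{30}b.
\end{equation*}

In total, at most $\frac{61}{30}b\leq13\,\partial_{G_{00}}(A)$ cube edges are bichromatic. By \eqref{iso}, their number is at least $\psi(x)\triangleq x\log_2(2^m/x)$, where $x$ is the size of the smaller color class. We have $(2s+2)a\leq x\leq2^{m-1}$. The function $\psi$ is concave and $\psi(2^{m-2})=\psi(2^{m-1})$, so $\psi(x)\geq\psi((2s+2)a)$. This proves \eqref{cut}.

\subsection{Choosing the Matching}
Let $k\leq\nu/L$ be the number of given classes. For $s=6$, we have $\nu=256$ and $L=21$. For $s\geq14$, we have $0.49\cdot2^s\leq L\leq2^{s-1}$. In both cases $\nu<L^2$, so $k<L$.

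Choose a perfect matching $P_0$ of $G_{00}$ for which merging leaves the fewest classes, and call the merged classes \emph{groups}. Suppose that there are at least two groups. Let $F\subseteq P_0$ be a minimal subset producing the same groups, so that $\varphi\triangleq|F|\leq k-2$.

Define a digraph whose vertices are the edges in $P_0\setminus F$. For distinct $e,e'$, draw an arc $e\to e'$ if the even end of $e$ is adjacent to the odd end of $e'$. A directed cycle corresponds to an alternating cycle of $G_{00}$ avoiding $F$. If it used an arc between two groups, exchanging along it would give a perfect matching containing both $F$ and an edge between two groups. This contradicts the choice of $P_0$.

Hence each strongly connected component lies within one group. Every group contains at least $L$ edges of $P_0$, so each such component has size at most $\nu-L$.

Order the components so that all arcs between them go forward. The sizes of the initial unions increase from $0$ to $\nu-\varphi$ in steps of at most $\nu-L$. One of these sizes therefore lies in the interval
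\begin{equation*}
\Big[\frac{L-\varphi}{2},\ \nu-\varphi-\frac{L-\varphi}{2}\Big],
\end{equation*}
whose length is $\nu-L$. This splits $P_0\setminus F$ into sets $U,W$, each of size at least $(L-\varphi)/2$, with no arc from $W$ to $U$.

Let $A$ consist of both ends of the edges in $U$ and the even ends of the edges in $F$. Then $A$ and its complement in $\cC_{00}$ have sizes $2|U|+\varphi$ and $2|W|+\varphi$, both at least $L$. No odd vertex of $A$ is adjacent to an even vertex outside $A$. Since $A$ has $\varphi$ more even than odd vertices, regularity gives
\begin{equation}\label{smallcut}
\partial_{G_{00}}(A)=\Delta\varphi.
\end{equation}

\emph{Case $s\geq14$.} Here $2^m/((2s+2)L)\geq2^{s+1}/(s+1)>2^{11}$. Applying \eqref{cut} with $a=L$ gives $\partial_{G_{00}}(A)>\frac{22}{13}sL>1.6\,sL$. On the other hand,
\begin{equation*}
\Delta\varphi<\frac{\Delta\nu}{L}<\frac{s4^s}{3L}\leq\frac{sL}{3(0.49)^2}<1.4\,sL,
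\end{equation*}
which contradicts \eqref{smallcut}.

\emph{Case $s=6$.} Here $\Delta=22$ and $\varphi\leq\lfloor256/21\rfloor-2=10$, so $\partial_{G_{00}}(A)\leq220$.

Two distinct codewords have at most six common neighbors in $G$. Indeed, if they have any, they are at distance four or six. At distance four, a common neighbor is determined by a pair among the four differing positions. At distance six, the common neighbors correspond to triples within the six differing positions that share no pair, and there are at most five such triples.

Since $|U|\geq(21-10)/2>4$, we can choose four odd vertices of $A$. Together they have at least $4\cdot22-\binom42\cdot6=52$ neighbors, all of which are even vertices of $A$. Thus $|A|\geq2\cdot52-\varphi\geq94$. The same argument, applied to the even ends of four edges of $W$, gives $|\cC_{00}\setminus A|\geq94$. As $14\cdot94=1316\leq2^{11}$, we may apply \eqref{cut} with $a=94$:
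\begin{equation*}
\partial_{G_{00}}(A)\geq\frac{1316}{13}\log_2\frac{8192}{1316}>101\cdot2.5>220.
\end{equation*}
This is again a contradiction. Hence there is only one group.

\begin{thebibliography}{99}

\bibitem{DR} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, no.~3--4, pp.~211--407, 2014.

\bibitem{LS} D. Liu and O. Simeone, ``Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~1, pp.~170--185, 2021.

\bibitem{LP} D. R. Lolck and R. Pagh, ``Shannon meets Gray: Noise-robust, low-sensitivity codes with applications in differential privacy,'' arXiv:2305.02816, 2023.

\bibitem{GW} V. Guruswami and H.-P. Wang, ``Capacity-achieving Gray codes,'' arXiv:2406.17669, 2024.

\bibitem{RV2} B. Rassouli and M. Varasteh, ``Differentially private consistent release of counting queries,'' arXiv:2607.10952, 2026.

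\bibitem{RV} B. Rassouli and M. Varasteh, ``Differential privacy over Hamming codes,'' arXiv:2606.27849, 2026.

\bibitem{Vas} Yu. L. Vasil'ev, ``On nongroup close-packed codes,'' \emph{Probl. Kibern.}, vol.~8, 1962 (in Russian).

\bibitem{OP} P. R. J. \"Osterg\aa rd and O. Pottonen, ``The perfect binary one-error-correcting codes of length 15: Part I---Classification,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~10, pp.~4657--4660, 2009.

\bibitem{Rom09} A. M. Romanov, ``On combinatorial Gray codes with distance 3,'' \emph{Discrete Math. Appl.}, vol.~19, no.~4, pp.~383--388, 2009.

\bibitem{Rom12} A. M. Romanov, ``Hamiltonicity of minimum distance graphs of 1-perfect codes,'' \emph{Electron. J. Combin.}, vol.~19, no.~1, P65, 2012.

\bibitem{Rom17} A. M. Romanov, ``Disjoint Hamiltonian cycles in minimum distance graphs of 1-perfect codes,'' \emph{Australas. J. Combin.}, vol.~69, no.~2, pp.~215--221, 2017.

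\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. Amsterdam: North-Holland, 1977.

\bibitem{Sol} F. I. Solov'eva, ``On perfect binary codes,'' \emph{Discrete Appl. Math.}, vol.~156, pp.~1488--1498, 2008.

\bibitem{Mutze} T. M\"utze, ``Combinatorial Gray codes---an updated survey,'' \emph{Electron. J. Combin.}, Dynamic Survey DS26, 2023.

\bibitem{Harper} L. H. Harper, ``Optimal assignments of numbers to vertices,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~12, pp.~131--135, 1964.

\bibitem{Hart} D. Hartvigsen, ``Finding maximum square-free 2-matchings in bipartite graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~96, pp.~693--705, 2006.

\bibitem{Kir} Z. Kir\'aly, ``$C_4$-free 2-factors in bipartite graphs,'' Egerv\'ary Research Group, Budapest, Tech. Rep. TR-2001-13.

\bibitem{AB} R. Aharoni and E. Berger, ``The intersection of a matroid and a simplicial complex,'' \emph{Trans. Amer. Math. Soc.}, vol.~358, pp.~4895--4917, 2006.

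\bibitem{ABGK} R. Aharoni, E. Berger, H. Guo, and D. Kotlar, ``Coloring, list coloring, and fractional coloring in intersections of matroids,'' arXiv:2407.08789, 2024.

\end{thebibliography}
\end{document}
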